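\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Masking by Weight:\\ A Short Proof of the Quadratic Attack on Cardinality Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cardinality sketch summarizes a set in $k$ registers from which its size can be estimated. Ahmadian and Cohen showed that $\tilde O(k^2)$ adaptive queries defeat \emph{every} estimator for the MinHash sketches, and produce a small \emph{mask} of keys in whose presence no estimator is correct. We give a short, self-contained proof of this theorem. Existing proofs mask a key when its counter passes a cutoff, and must then show both that the influential keys reach the cutoff and that few other keys do. Our attack keeps a probability distribution over the keys and masks the heavy ones, so the mask is small by definition. The analysis consists of a telescoping sum, a geometric series, and one potential function, and it uses no concentration inequality. On a ground set of $n$ keys, the attack issues $O(k^2\log^2 k\log n)$ queries and the mask has $O(k\log k)$ keys.
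\end{abstract}

\section{Introduction}

Cardinality sketches, such as HyperLogLog and the other MinHash sketches, are a standard tool for counting distinct keys \citep{FM85,Cohen97,BJKST02,FFGM07}. Randomness $\rho$ specifies a map $V\mapsto S_\rho(V)$ from sets to sketches with $k$ registers. A \emph{query response (QR)} algorithm sees $S_\rho(V)$ and reports on $|V|$. Sketches can be merged only if they share $\rho$, so one map serves many queries.

If the queries are fixed in advance, exponentially many of them (in $k$) can be answered with constant relative error. If a query may depend on earlier responses, it can become correlated with $\rho$. The wrapper of \citet{HKMMS20} still supports $\tilde\Omega(k^2)$ such adaptive queries.

The main theorem of \citet[Theorem~8.1]{AC24} shows that no QR algorithm for a MinHash sketch does substantially better. Given $\alpha\in(0,1]$, their attack works on a ground set of $n=\Omega(\alpha^{-1}k\log(kr))$ keys and issues $r=\tilde O(k^2/\alpha^2)$ queries. With probability at least $0.99$ it finds a mask $M$ of fewer than $\alpha n$ keys such that, for random $U$, no rule can tell reliably from $S_\rho(M\cup U)$ whether the set is small or large. This holds even if the QR algorithm knows the state of the attacker and changes its rule at every step.

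\subsection*{Contributions and Overview}

We prove this theorem, in the same model and with the same conclusion, using a different attack that is easier to analyze (Theorem~\ref{main:thm}). Two choices account for the simplification.

\begin{itemize}
\item \emph{The mask is defined by weight.} Each key has a weight $p_x$, the weights sum to $1$, and the mask consists of the keys with $p_x>1/(2m)$, where $m=O(k\log k)$. It therefore always has fewer than $2m$ keys. We never have to ask whether a key was masked by mistake, so the ``soundness'' half of a fingerprinting argument disappears. Keeping the weights normalized has a cost, and dividing the score of each key by $1-mp_x$ cancels that cost exactly.

\item \emph{Queries have exact sizes.} We draw a size and then a uniform set of that size, so there are no fluctuations in cardinality to control. The expected score of a key is its marginal effect on the response when keys are inserted in random order. These effects telescope, which proves the required correlation bound in one line.
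\end{itemize}

The bounds also improve slightly. The factor $1/\alpha^2$ in the number of queries becomes logarithmic, the guarantee holds for every $\rho$, and the QR algorithm may err with any fixed probability $\delta<1/2$, where \citet{AC24} assume $\delta=O(1/\sqrt k)$.

Sections~\ref{prelim:sec} and~\ref{setup:sec} define the sketches and the model. Section~\ref{attack:sec} presents the attack and proves the theorem from two lemmas on the scores, which are proved in Appendix~\ref{scores:sec}. No external result is used.

\section{Related Work}

Earlier attacks on arbitrary cardinality estimators follow the pattern of fingerprinting codes \citep{BS98,Tardos08} in their interactive form \citep{LDRSW13,SU15}: keys accumulate scores and are frozen once they pass a cutoff. \citet{AC24} analyze such an attack through the distribution of a sufficient statistic of the sketch, and use Chernoff bounds to keep irrelevant keys out of the mask. We take from them the model, the use of a mask, and the observation that only $\tilde O(k)$ keys of low rank matter. \citet{GLWYZ24} use interactive fingerprinting codes to attack linear sketches.

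The closest work, and the simplest earlier proof we know, is the revised version of \citet{CNSSS26}. It isolates the relevant keys as a \emph{determining pool} and computes their expected score by differentiating the response probability with respect to the sampling rate. Its results go well beyond the theorem considered here: $O(k^2)$ queries force a constant fraction of errors, for all union-composable maps and for linear maps over the reals or a finite field. We do not reprove those results. Even when specialized to MinHash, however, that argument needs to control the counters of keys outside the pool, so that the mask does not overflow, and the deviation of each test query's size from its mean. Neither step has a counterpart in our proof.

Our tools are familiar in other settings. The weight update and the logarithmic potential are those of the multiplicative weights method \citep{Littlestone88,CMS07,AHK12}. \citet{CS26} attack linear $\ell_2$ sketches with matrix multiplicative weights and likewise measure progress by a potential defined by a hidden comparator. Our expected score is the value of \citet{Shapley53}, restricted to a range of coalition sizes. Estimating such values from evaluations of single coalitions is a known technique \citep{KBMH24,LY24}, and telescoping along a chain of nested sets already appears in \citet{BS98}. To our knowledge, the weight-defined mask and its rescaling by $1-mp_x$ are new.

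\section{Preliminaries}\label{prelim:sec}

Fix a ground set $N$ of $n$ keys and an arbitrary value of $\rho$, and write $S=S_\rho$. A hash function sorts the keys into a \emph{list} by increasing hash value, with ties broken by a fixed rule.

\paragraph{MinHash sketches}
The sketch of $V\subseteq N$ has one of three forms.
\begin{itemize}
\item \emph{$k$-mins.} There are $k$ lists, each an ordering of $N$. The sketch records the first key of $V$ in each list.
\item \emph{$k$-partition.} There are $k$ lists that partition $N$. The sketch records the first key of $V$ in each list, if there is one.
\item \emph{Bottom-$k$.} There is one list, an ordering of $N$. The sketch records the first $k$ keys of $V$, or all of $V$ if $|V|<k$.
\end{itemize}
Our proof applies unchanged when $S$ is any function of these records. This covers sketches that store only hash values or rounded hash values, including HyperLogLog and domain sampling viewed as a discretized bottom-$k$ sketch.

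\section{Attack Setup}\label{setup:sec}

We use the model of \citet{AC24}. The QR algorithm solves a \emph{soft threshold} problem with $A=n/16$: it should answer $0$ on sets with fewer than $A$ keys and $1$ on sets with more than $2A$ keys. Fix an error probability $\delta\in[0,1/2)$ and put $\gamma=1-2\delta$.

\begin{definition}[Correct map]\label{correct:def}
A map $\pi$ from sketches to $[0,1]$ is \emph{correct} for a distribution $\D$ on subsets of $N$ if, for every size $c$ that has positive probability under $\D$,
\[
\E_{V\sim\D}\bigl[\pi(S(V))\bigm| |V|=c\bigr]\quad
\begin{cases}
\ \le\delta & \text{if } c<A,\\
\ \ge 1-\delta & \text{if } c>2A.
\end{cases}
\]
\end{definition}

\paragraph{Attack framework}
In each step the attacker announces a distribution $\D$. If no correct map for $\D$ exists, QR reports \textbf{failure}. Otherwise QR chooses a correct map $\pi$, with full knowledge of $\rho$, of all earlier queries, and of the attacker's state. A fresh query $V\sim\D$ is then drawn, and the attacker receives a bit $Z$ that equals $1$ with probability $\pi(S(V))$. The attacker never sees $\rho$, $\pi$, or a sketch.

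\paragraph{Goal of the attack}
Let $\D_0$ be the distribution of a set $U$ obtained by drawing a rate $q\in(0,1)$ and then including each key independently with probability $q$. \citet{AC24} use a particular distribution of $q$ on $[1/20,1/4]$, and we allow any distribution. Write $M\cup\D_0$ for the distribution of $M\cup U$. The attacker seeks a small $M\subset N$ such that no map is correct for $M\cup\D_0$.

\section{Adaptive Attack by Multiplicative Weights}\label{attack:sec}

Algorithm~\ref{attack:algo} uses the parameters
\[
\ell=\Bigl\lceil 20\ln\frac{84k^2}{\gamma}\Bigr\rceil,\qquad m=k\ell,\qquad \eta=\frac{\gamma}{64m}.
\]
Let $a$ be the largest integer below $A$, let $b$ be the smallest integer above $2A$, and let $R=b-a+1$. Each query is a random superset of the mask with size between $a$ and $b$. After a response of $1$, the unmasked keys in the query share a reward and the keys outside the query share a penalty. The reward is omitted at size $a$ and the penalty at size $b$. The mask is recomputed at every step, so keys may also leave it.

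\begin{algorithm2e}[t]
\caption{\texttt{Weighted Mask Attacker}}\label{attack:algo}
\DontPrintSemicolon
\KwIn{$N$, $k$, $\delta$, $r$}
$p_x\gets 1/n$ for all $x\in N$\;
\For{$t=1,\ldots,r$}{
  $M\gets\{x\in N : p_x>1/(2m)\}$\tcp*{mask the heavy keys}
  \textbf{announce} $\D_M$: a uniform size $c\in\{a,\ldots,b\}$, then a uniform set $V$ with $M\subseteq V\subseteq N$ and $|V|=c$\;
  \lIf{\textnormal{QR reports \textbf{failure}}}{\Return{$M$}}
  \textbf{query} $V\sim\D_M$ and \textbf{receive} $Z$\;
  \ForEach(\tcp*[f]{score keys}){$x\in N$}{
    $s_x\gets\begin{cases}
      RZ/(c-|M|) & \text{if } x\in V\setminus M \text{ and } c>a\\
      -RZ/(n-c) & \text{if } x\notin V \text{ and } c<b\\
      0 & \text{otherwise}
    \end{cases}$\;
    $g_x\gets s_x/(1-mp_x)$ if $x\notin M$, and $g_x\gets0$ if $x\in M$\;
  }
  multiply each $p_x$ by $1+\eta g_x$, then normalize so that $\sum_x p_x=1$\;
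}
\end{algorithm2e}

\begin{theorem}[Utility of Algorithm~\ref{attack:algo}]\label{main:thm}
Let $n\ge160m$ and $r\ge(160m/\gamma)^2\ln n$. For each of the three sketch types, every $\rho$, and every QR algorithm, with probability at least $0.99$ Algorithm~\ref{attack:algo} returns a mask $M$ such that $|M|<2m$ and no map is correct for $M\cup\D_0$.
\end{theorem}

\begin{remark}[Recovering the original statement]
When $\delta$ is bounded away from $1/2$ we have $m=O(k\log k)$. The hypothesis $n=\Omega(\alpha^{-1}k\log(kr))$ of \citet{AC24} then gives $n\ge160m/\alpha$, and hence $|M|<\alpha n$. The required $O(k^2\log^2k\log n)$ queries are within their budget of $\tilde O(k^2/\alpha^2)$.\footnote{At the smallest admissible $n$ we have $\log n=O(\log(k/\alpha))$. For larger $n$ the original budget also depends on $\log n$, since its cutoff admits no key to the mask before step $\frac12\log(200nr)$.}
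\end{remark}

\subsection{Proof of the Utility Theorem}

We first record bounds that hold at every step. Since $p$ is a probability vector, $|M|\le 2m-1$. Since $A\ge10m$,
\begin{equation}\label{sizes:eq}
a-|M|\ \ge\ A-2m\ \ge\ \frac{n}{20},\qquad n-b\ \ge\ \frac n{20},\qquad R\ \le\ A+3\ \le\ \frac{n}{10}.
\end{equation}
Thus $\D_M$ is well defined and $|s_x|\le2$. Unmasked keys have $1-mp_x\ge1/2$, so $|g_x|\le4$ and $|\eta g_x|\le1/16$. In particular, all weights stay positive.

The next two lemmas concern a single step in which QR answers. Expectations are over $V$ and $Z$, conditioned on the history and on $\pi$, so that $p$ and $M$ are fixed. The proofs are in Appendix~\ref{scores:sec}.

\begin{lemma}[Total score]\label{total:lemma}
In every answered step, $\sum_{x\in N}\E[s_x]\ge\gamma$.
\end{lemma}

\begin{lemma}[Few keys matter]\label{pool:lemma}
There is a set $L\subseteq N$ of $m$ keys, fixed before the interaction, such that in every answered step $\sum_{x\notin L}\bigl|\E[s_x]\bigr|\le\gamma/4$.
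\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main:thm}]
Conditioned on any size $c\in\{a,\ldots,b\}$, both $\D_M$ and $M\cup\D_0$ are uniform on the supersets of $M$ of that size. A correct map for $M\cup\D_0$ is therefore correct for $\D_M$. So it suffices to show that QR reports failure with probability at least $0.99$.

Consider the potential
\[
\Phi=\sum_{x\in L}\ln\frac1{p_x},
\]
which starts at $m\ln n$ and is never negative. Let $\Phi'$ be its value after an answered step. Using $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, and then the identity $(1-mp_x)g_x=s_x$, which holds for all $x\in N$, we get
\begin{align*}
\Phi-\Phi'
&=\sum_{x\in L}\ln(1+\eta g_x)-m\ln\Bigl(1+\eta\sum_{x\in N}p_xg_x\Bigr)\\
&\ge\eta\Bigl(\sum_{x\in L}g_x-\sum_{x\in N}mp_xg_x\Bigr)-16\eta^2m\\
&=\eta\Bigl(\sum_{x\in N}s_x-\sum_{x\notin L}g_x\Bigr)-16\eta^2m .
\end{align*}
Since $|\E[g_x]|\le2|\E[s_x]|$, Lemmas~\ref{total:lemma} and~\ref{pool:lemma} give
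\[
\E[\Phi-\Phi']\ \ge\ \frac{\eta\gamma}{2}-16\eta^2m\ =\ \frac{\gamma^2}{256m}.
\]

Keep $\Phi$ constant after a failure, and let $P$ be the probability that all $r$ steps are answered. Each step is answered with probability at least $P$, and the total decrease of $\Phi$ is at most $m\ln n$. Summing the expected decreases yields $rP\gamma^2/(256m)\le m\ln n$. Hence $P\le256/160^2=0.01$.
\end{proof}

\section{Conclusion}

The quadratic bound has a simple accounting. The attacker starts with a potential of $m\ln n$, and every step answered by a correct map removes $\Omega(1/m)$ of it in expectation. Correctness of the map is used only in Lemma~\ref{total:lemma}, and only at the two sizes $a$ and $b$. The structure of the sketch is used only in Lemma~\ref{pool:lemma}, so the same proof applies to any sketch that satisfies that lemma.

\appendix

\section{Analysis of the Scores}\label{scores:sec}

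Fix an answered step and write $f(W)=\pi(S(W))$. Let $x_{|M|+1},\ldots,x_n$ be a uniformly random ordering of $N\setminus M$, and let $V_j=M\cup\{x_{|M|+1},\ldots,x_j\}$. Then $V_j$ is distributed as the query conditioned on size $j$.

\subsection{The total score}

\begin{proof}[Proof of Lemma~\ref{total:lemma}]
Given $V_j$, the key $x_j$ is uniform in $V_j\setminus M$ and the key $x_{j+1}$ is uniform in $N\setminus V_j$. Each size has probability $1/R$, so for $x\notin M$,
\begin{align}
\E[s_x]
&=\sum_{j=a+1}^{b}\E\Bigl[f(V_j)\,\frac{\ind{x\in V_j}}{j-|M|}\Bigr]
 -\sum_{j=a}^{b-1}\E\Bigl[f(V_j)\,\frac{\ind{x\notin V_j}}{n-j}\Bigr]\nonumber\\
&=\sum_{j=a+1}^{b}\E\bigl[f(V_j)\,\ind{x_j=x}\bigr]
 -\sum_{j=a}^{b-1}\E\bigl[f(V_j)\,\ind{x_{j+1}=x}\bigr]\nonumber\\
&=\E\Bigl[\,\sum_{j=a+1}^{b}\ind{x_j=x}\,\bigl(f(V_j)-f(V_{j-1})\bigr)\Bigr].\label{marginal:eq}
\end{align}
For $x\in M$, both $\E[s_x]$ and the last expression are $0$. Summing over $x$ removes the indicator, and the sum over $j$ telescopes. As $\pi$ is correct, $a<A$, and $b>2A$,
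\[
\sum_{x\in N}\E[s_x]=\E[f(V_b)]-\E[f(V_a)]\ge(1-\delta)-\delta=\gamma.\qedhere
\]
\end{proof}

\subsection{The keys that matter}

\begin{proof}[Proof of Lemma~\ref{pool:lemma}]
Assign each key a \emph{depth}. For $k$-mins and $k$-partition, this is the smallest number of predecessors that the key has in a list containing it. For bottom-$k$, it is the number of predecessors divided by $k$, rounded down. In all cases at most $k$ keys have any given depth. Let $L$ consist of $m=k\ell$ keys of smallest depth. Every key outside $L$ then has depth at least $\ell$.

Let $x$ have depth $d\ge\ell$. There are at most $k$ \emph{blocks}, of $d$ keys each, such that $S(W\cup\{x\})=S(W)$ whenever $W$ meets every block:
\begin{itemize}
\item For $k$-mins and $k$-partition, take the first $d$ keys of each list that contains $x$. In each such list, a key of $W$ precedes $x$.
\item For bottom-$k$, split the first $kd$ keys into $k$ disjoint blocks. Then $k$ keys of $W$ precede $x$.
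\end{itemize}

The sum inside the expectation in \eqref{marginal:eq} has at most one nonzero term, so it lies in $[-1,1]$. It vanishes if $V_a$ meets every block, because $V_{j-1}\supseteq V_a$ for $j>a$.

A block that meets $M$ also meets $V_a$. For any other block, expose the keys of $V_a\setminus M$ one at a time. By \eqref{sizes:eq} there are at least $n/20$ of them, and each lands in the block with probability at least $d/n$, given that the earlier ones did not. So $V_a$ misses the block with probability at most $(1-d/n)^{n/20}\le e^{-d/20}$. A union bound over the blocks gives $|\E[s_x]|\le ke^{-d/20}$. By the choice of $\ell$,
\[
\sum_{x\notin L}\bigl|\E[s_x]\bigr|\ \le\ \sum_{d\ge\ell}k^2e^{-d/20}\ \le\ 21k^2e^{-\ell/20}\ \le\ \frac\gamma4.\qedhere
\]
\end{proof}

\end{document}
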